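# EQUI-UNIFORM SUBSMOOTHNESS IS THE WEAKEST CHORD CONDITION FOR FIRST AND SECOND ORDER STATE-DEPENDENT SWEEPING PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aissous, Nacry and Nguyen proved existence theorems for first and second order state-dependent sweeping processes with compact, equi-uniformly subsmooth moving sets. We prove a converse. Consider any hypothesis which bounds the distance from the points of a chord to the set, through a gauge that is quasi-concave in the length of the chord. Such a hypothesis can replace equi-uniform subsmoothness in those theorems if and only if it implies it. For a bound at midpoints, the exact threshold is Dini's condition. Beyond the threshold, both problems can be unsolvable in the plane with $C^\infty$ sets and arbitrarily small state dependence. With $C^1$ sets, the first order process can have only constant solutions although its feasible disc shrinks. We also show that the implicit catching-up algorithm has prox-regularity as its threshold.

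*Mathematics Subject Classification.* Primary 34A60; Secondary 49J52, 26A21.

*Key words and phrases.* State-dependent sweeping process, subsmooth set, modulus of nonconvexity, Dini condition, nonexistence.

## 1. Introduction

We ask how much geometric regularity of a closed moving set $C(t,x)$ in a Hilbert space $\mathcal H$ is needed to solve, on $I=[0,1]$, the differential inclusions

$$(\mathcal P)\begin{cases}-\dot x(t)\in N\big(C(t,x(t));x(t)\big)\quad\text{a.e.},\\ x(t)\in C(t,x(t)),\\ x(0)=x_0,\end{cases}\qquad(\mathcal Q)\begin{cases}-\ddot u(t)\in N\big(C(t,u(t));\dot u(t)\big)\quad\text{a.e.},\\ \dot u(t)\in C(t,u(t)),\\ u(0)=u_0,\ \dot u(0)=v_0.\end{cases}$$

Here $N$ is the Clarke normal cone, the mappings $x$ and $\dot u$ are absolutely continuous, and

$$\operatorname{haus}\big(C(t,x),C(t',x')\big)\le K|t-t'|+L\|x-x'\|.\tag{1.1}$$

When $C$ does not depend on the state, $(\mathcal P)$ is Moreau's sweeping process ([19]). In finite dimension it is then solvable for arbitrary closed sets ([6, 10, 23]). In Hilbert spaces, the theory covers ball-compact positively $\alpha$-far sets ([13, 15]).

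Stronger assumptions have been used for state-dependent sets. Kunze and Monteiro Marques ([17]) treated $(\mathcal P)$ for convex sets with $L<1$, and $(\mathcal Q)$ goes back to Castaing ([7]). Prox-regular sets were studied in [9, 8, 20], notably through the implicit step

$$x_{i+1}\in\operatorname{Proj}_{C(t_{i+1},x_{i+1})}(x_i).\tag{1.2}$$

The subsmooth sets of [3] were then considered in [14, 16, 2, 1, 21]. In particular, Aissous, Nacry and Nguyen ([1]) derive existence for both $(\mathcal P)$ and $(\mathcal Q)$ from one mixed inclusion. They assume that the values of $C$ are *equi-uniformly subsmooth*, and they use an explicit step instead of (1.2). We show that neither choice can be improved within a large scale of geometric hypotheses.

This scale consists of the *chord conditions*

$$d_S\big(x+s(y-x)\big)\le s\,\|y-x\|\;\gamma\big(s,\|y-x\|\big)\qquad\text{for all }x\ne y\text{ in }S,\ s\in\,]0,1/2],\tag{1.3}$$

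where each $\gamma(s,\cdot)$ is quasi-concave, possibly infinite (see Definition 2.2). The dependence on $s$ is arbitrary. For compact sets, equi-uniform subsmoothness corresponds to $\gamma(s,r)=\omega(r)$ with $\omega(0+)=0$. A weaker requirement of the same order is

$$d_S\Big(\frac{x+y}2\Big)\le\|x-y\|\,\omega(\|x-y\|),\tag{1.4}$$

which bounds the modulus of nonconvexity of Balashov and Repovš ([5]).

Our main result (Theorem 5.2) says that a chord condition can replace equi-uniform subsmoothness in the existence theorems of [1] only if it already implies that property. We also give an explicit test on $\gamma$. For (1.4) with $\omega$ concave and nondecreasing, the test is $\int_0^1\omega(r)\,dr/r<\infty$. The theorem concerns classes of sets: an individual problem may of course be solvable without subsmoothness.

When the test fails, any Baire one field uniformly close to the radial one can be prescribed as the normal field along a shrinking sphere (Theorem 3.3). This gives a planar problem $(\mathcal P)$ with no nonconstant solution on any time interval (Theorem 4.2). In this example $L$ is arbitrarily small, each set is uniformly subsmooth, and the sets are positively $\alpha$-far with $\alpha$ arbitrarily close to $1$. For $(\mathcal Q)$, we obtain nonexistence from one initial datum. We know of no published finite dimensional counterexample to existence under (1.1) with $L<1$.

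Several ingredients have classical origins. For functions, the passage from midpoint estimates to first order estimates by a dyadic sum is well known, as are examples with slowly varying slope such as $z\sin\ln\ln(1/|z|)$ (see [25, 22] for this circle of ideas). Using successive continuous approximations of a Baire one function at successive scales recalls the extension theory of differentiable functions ([4]). Lemma 4.1 iterates the textbook sign equation without Carathéodory solution ([12]).

Section 2 contains the preliminaries and the sufficiency of the test. In Section 3, we construct moving sets with prescribed normals, and we apply them to $(\mathcal P)$ in Section 4. Section 5 deals with $(\mathcal Q)$ and completes the converse theorem. In Section 6, we determine when (1.2) is solvable.

## 2. Notation and preliminaries

We write $\mathbb B$ for the closed unit ball, $d_S$ for the distance to $S$, $\operatorname{Proj}_S$ for the set of nearest points, and $\operatorname{haus}$ for the Hausdorff–Pompeiu distance. A mapping is *Baire one* if it is a pointwise limit of continuous mappings. A *local solution* is a solution on $[0,\tau]$ for some $\tau>0$.

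### 2.1. Normal cones and subsmooth sets

Let $S\subset\mathcal H$ be closed and $x\in S$. The Fréchet normal cone $N^F(S;x)$ is the closed convex cone of vectors $v$ such that $\langle v,y-x\rangle\le o(\|y-x\|)$ as $S\ni y\to x$. It contains $z-x$ whenever $x\in\operatorname{Proj}_S(z)$. The Clarke cone $N(S;x)$ is the closed convex hull of the weak limits of sequences $v_n\in N^F(S;x_n)$ with $S\ni x_n\to x$ ([18, Theorems 2.34 and 3.57]).

A family of closed sets is *equi-uniformly subsmooth* if for each $\varepsilon>0$ there is $\delta>0$ such that all its members $S$ satisfy

$$\langle v,y-x\rangle\le\varepsilon\|v\|\|y-x\|\quad\text{for all }x,y\in S\text{ with }\|y-x\|<\delta\text{ and all }v\in N(S;x).$$

For a single set, one says *uniformly subsmooth*. The set $S$ is *$\varrho$-prox-regular* if $\langle v,y-x\rangle\le\|v\|\|y-x\|^2/(2\varrho)$ for all $x,y\in S$ and $v\in N(S;x)$.

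We need the following unperturbed case of the results of [1].

**Theorem 2.1** ([1, Corollary 4.2 and Theorem 5.3]). *Let $C:I\times\mathcal H\rightrightarrows\mathcal H$ satisfy (1.1) and have relatively compact range. Assume that its values are nonempty, closed and equi-uniformly subsmooth. Then $(\mathcal Q)$ has a solution on $I$ whenever $v_0\in C(0,u_0)$. If $L<1$, then $(\mathcal P)$ has a solution on $I$ whenever $x_0\in C(0,x_0)$.*

### 2.2. Chord conditions

**Definition 2.2.** A *gauge* is a function $\gamma:\,]0,1/2]\times\,]0,\infty[\,\to[0,\infty]$ which is *quasi-concave* in its second variable: for each $s$, the function $\gamma(s,r)$ is nondecreasing in $r$ and $\gamma(s,r)/r$ is nonincreasing in $r$. A nonempty closed set satisfying (1.3) is called *$\gamma$-convex*.

We regard $\gamma(s,r)$ as the cost of the interval $[sr,r]$. For $0<a<b$, put

$$W(a,b):=\inf\Big\{\sum_{i=1}^m\gamma(s_i,r_i):\ m\ge1,\ [a,b]\subset\bigcup_{i=1}^m[s_ir_i,r_i]\Big\},$$

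$$W_0(b):=\sup_{0<a<b}W(a,b),\qquad\iota(\gamma):=\inf_{b>0}W_0(b)=\lim_{b\downarrow0}W_0(b).$$

The test announced in the introduction is $\iota(\gamma)=0$. Assertion (b) below is a form of the known Jensen-type description of subsmoothness (see [24]).

**Proposition 2.3.** (a) *If $\iota(\gamma)=0$, then every $\gamma$-convex set $S\subset\mathcal H$ satisfies*

$$\langle v,y-x\rangle\le4W_0(\|y-x\|)\,\|v\|\,\|y-x\|\quad\text{for all }x\ne y\text{ in }S,\ v\in N(S;x)\setminus\{0\}.\tag{2.1}$$

*In particular, the $\gamma$-convex sets form an equi-uniformly subsmooth family.*

(b) *Every equi-uniformly subsmooth family of nonempty compact sets consists of $\gamma$-convex sets for some gauge with $\iota(\gamma)=0$.*

*Proof.* (a) First let $v\in N^F(S;x)$, and put $b:=\|y-x\|$. We may assume $W_0(b)<1/4$. Fix $\varepsilon\in\,]W_0(b),1/4[$ and $a\in\,]0,b[$. Choose a finite cover of $[a,b]$ by intervals $J_i=[s_ir_i,r_i]$ and numbers $c_i>\gamma(s_i,r_i)$ with $\sum c_i<\varepsilon$.

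Start with $y_0:=y$. As long as $\rho_k:=\|y_k-x\|\ge a$, pick $i$ with $\rho_k\in J_i$. By (1.3) and the monotonicity of $\gamma(s_i,\cdot)$, there is $y_{k+1}\in S$ such that

$$\|y_{k+1}-x-s_i(y_k-x)\|\le c_is_i\rho_k.$$

Hence $0<\rho_{k+1}\le\frac54s_i\rho_k\le\frac58\rho_k$, and the unit vectors $e_k:=(y_k-x)/\rho_k$ satisfy $\|e_{k+1}-e_k\|\le2c_i$. After two uses of the index $i$, the distance to $x$ is at most $\frac58\cdot\frac54s_ir_i<s_ir_i$. Thus each index is used at most twice.

The procedure therefore stops at a point of $S\setminus\{x\}$ within distance $a$ of $x$, whose direction from $x$ is within $4\varepsilon$ of $e_0$. Letting $a\downarrow0$ gives $\langle v,e_0\rangle\le4\varepsilon\|v\|$. This proves (2.1) for Fréchet normals.

Now let $v_n\in N^F(S;x_n)$ converge weakly to $v$, with $x_n\to x$, and put $M:=\sup\|v_n\|$. Passing to the limit, we get $\langle v,y-x\rangle\le4MW_0(\delta)\|y-x\|$ for small $\delta$ and all $y\in S$ with $\|y-x\|<\delta$. Since $W_0(0+)=0$, we have $v\in N^F(S;x)$. So $N(S;x)=N^F(S;x)$, and (a) follows.

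(b) There is a nondecreasing function $\varepsilon(\cdot)$ with values in $[0,1]$ and $\varepsilon(0+)=0$ such that the subsmoothness inequality holds with $\varepsilon(r)$ for points at distance at most $2r$. Let $x,y\in S$ and $r:=\|y-x\|$. Take $z\in[x,y]\setminus S$ and $q\in\operatorname{Proj}_S(z)$, and put $v:=(z-q)/d_S(z)$. Then

$$\langle v,y-z\rangle=\langle v,y-q\rangle-d_S(z)\le\varepsilon(r)\big(\|y-z\|+d_S(z)\big)-d_S(z)\le\varepsilon(r)\|y-z\|.$$

We have $d_S\le\|\cdot-q\|$, with equality at $z$. So the upper right derivative of $d_S$ along the segment, parametrized by arc length, is at most $\varepsilon(r)$ wherever $d_S>0$. Hence (1.3) holds with $\gamma(s,r):=\omega(r)$, where $\omega$ is the least concave majorant of $\varepsilon(\cdot)$. Covering by a single interval gives $W_0(b)\le\omega(b)\to0$. $\square$

**Example 2.4.** Let $\omega:\,]0,\infty[\,\to\,]0,\infty[$ be concave and nondecreasing.

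(a) Condition (1.4) corresponds to $\gamma(1/2,\cdot)=2\omega$ and $\gamma(s,\cdot)=\infty$ for $s<1/2$. We have

$$\frac2{\ln2}\int_0^b\frac{\omega(r)}r\,dr\le W_0(b)\le\frac2{\ln2}\int_0^{2b}\frac{\omega(r)}r\,dr.$$

The lower bound follows from $\int_{r/2}^r\omega(\rho)\,d\rho/\rho\le\omega(r)\ln2$, and the upper bound from the dyadic cover. So $\iota(\gamma)=0$ is Dini's condition.

(b) Let $\gamma(s,r)=|\ln s|^\beta\omega(r)$, where $0<\beta\le1$ and $\omega(r)=|\ln r|^{-\alpha}$ near $0$, with $\alpha>0$. Then $\iota(\gamma)=0$ if and only if $\alpha>\beta$. Indeed, the interval $[e^{-2^{k+1}},e^{-2^k}]$ costs $2^{k(\beta-\alpha)}$ for large $k$, which gives sufficiency. If $\alpha\le\beta$, consider the measure $dr/(r|\ln r|)$ on a small interval $]0,b_0]$. It has infinite mass near $0$. It gives $[sr,r]$ mass at most $\gamma(s,r)/\beta$, because $\ln(1+w)\le w^\beta/\beta$.

### 2.3. Perturbed balls

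A *$C^k$ ball* of $\mathbb R^d$ is a set $\{\rho e:\|e\|=1,\ 0\le\rho\le R(e)\}$, where $R(\cdot)$ is a positive $C^k$ function on the unit sphere. Given a gauge $\gamma$, we say that $g:\mathbb R^d\to\mathbb R$ has *chord constant* $A>0$ if

$$\big|g(x+s(y-x))-(1-s)g(x)-sg(y)\big|\le A\,s\,r\,\gamma(s,r),\qquad r:=\|y-x\|,\tag{2.2}$$

for all $x\ne y$ and $s\in\,]0,1/2]$. If $g$ is Lipschitz and $\chi(t):=g(x+t(y-x)/r)$, the left side of (2.2) equals $sr$ times the absolute difference between the means of $\chi'$ over $[0,sr]$ and over $[0,r]$.

**Lemma 2.5.** *Let $p$ be a norm on $\mathbb R^d$, of class $C^\infty$ off the origin, with $\frac12\|\cdot\|\le p\le\|\cdot\|$. Let $R\in[1,2]$, and let $g$ be of class $C^k$, $1\le k\le\infty$, with $|g(0)|<1$ and $\|\nabla g\|\le\kappa\le1/4$. Put $S(R,g):=\{p+g\le R\}$.*

(a) *The set $S(R,g)$ is a uniformly subsmooth $C^k$ ball contained in $12\mathbb B$. Its boundary is $\{p+g=R\}$, and its normal cone at a boundary point is $\mathbb R_+(\nabla p+\nabla g)$.*

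(b) *One has $\langle v,z'-z\rangle\le8\kappa\|v\|\|z'-z\|$ for all $z,z'\in S(R,g)$ and all normals $v$ at $z$.*

(c) *For two such pairs, $\operatorname{haus}(S(R,g),S(R',g'))\le4|R-R'|+4\sup|g-g'|$.*

(d) *If $g$ has chord constant $1/4$, then $S(R,g)$ is $\gamma$-convex.*

*Proof.* The function $h:=p+g$ satisfies $|h(0)|<1\le R$, and it increases at rate at least $1/4$ along each ray from the origin. With the implicit function theorem, this gives the description of the set and of its normals in (a). It also gives $\|\nabla h\|\ge1/4$ off the origin and

$$d_{S(R,g)}(z)\le4\,(h(z)-R)^+.$$

This inequality yields (c), and it yields (d) because $p$ is convex. If $h(z)=R\ge h(z')$, the convexity of $p$ gives

$$\langle\nabla h(z),z'-z\rangle\le g(z)-g(z')+\langle\nabla g(z),z'-z\rangle.$$

The right side is at most $2\kappa\|z'-z\|$, which proves (b). It is also $o(\|z'-z\|)$ uniformly on $12\mathbb B$, which proves uniform subsmoothness. $\square$

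All our examples belong to the following class.

**Definition 2.6.** Let $\eta\in\,]0,1[$. A multimapping $C:I\times\mathbb R^d\rightrightarrows\mathbb R^d$ is *$(\gamma,\eta)$-admissible* if:

(i) its range is bounded and its values are $\gamma$-convex $C^1$ balls;

(ii) it satisfies (1.1) with $K=5$ and $L=\eta$;

(iii) each value $S$ satisfies $\langle v,z'-z\rangle\le\eta\|v\|\|z'-z\|$ for all $z,z'\in S$ and $v\in N(S;z)$.

Let $z\notin S$ have two nearest points, with corresponding unit normals $v,v'$. Then (iii) gives $\|v-v'\|\le2\eta$. The Clarke subdifferential of $d_S$ at $z$ is the convex hull of such normals, so its elements have norm at least $1-2\eta$. Thus, for $\eta<1/2$, the values of $C$ are positively $(1-2\eta)$-far in the sense of [13, 15].

## 3. State-dependent moving sets with a prescribed normal field

Throughout this section, $\gamma$ is a gauge with $\iota(\gamma)>0$. The next two lemmas allow us to tilt a boundary by a fixed angle at one point, inside an arbitrarily small neighborhood, without losing $\gamma$-convexity.

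**Lemma 3.1.** *There is $c_0\ge1$, depending only on $\gamma$, with the following property. For every $b>0$, there is a nonincreasing $C^\infty$ function $\theta:[0,\infty[\,\to[0,1]$, equal to $1$ near $0$ and to $0$ on $[b,\infty[$, such that for all $s\in\,]0,1/2]$ and $r>0$,*

$$\theta(sr)-\theta(r)\le c_0\gamma(s,r),\qquad r|\theta'(r)|+r^2|\theta''(r)|\le c_0\min\{1,\gamma(s,r)\}.\tag{3.1}$$

*Proof.* Fix a real $m\in\,]0,\iota(\gamma)[$. Put $M(r):=\min\{1,W(r,b/2)/m\}$ for $0<r<b/2$, and $M(r):=0$ for $r\ge b/2$. This function is nonincreasing. It equals $1$ near $0$ because $W_0(b/2)>m$. Moreover,

$$M(sr)-M(r)\le\gamma(s,r)/m.\tag{3.2}$$

Indeed, if $r<b/2$, adding $[sr,r]$ to a cover of $[r,b/2]$ gives a cover of $[sr,b/2]$. If $sr<b/2\le r$, that interval alone is such a cover. In the remaining case, both terms vanish.

Fix a smooth probability density $k$ supported in $]1/2,1[$, and put $\theta(r):=\int M(\xi r)k(\xi)\,d\xi$ and $\theta(0):=1$. The first estimate in (3.1) follows from (3.2). Further,

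$$r\theta'(r)=-\int M(\xi r)\,(\xi k)'(\xi)\,d\xi,\qquad r^2\theta''(r)=\int M(\xi r)\,(\xi^2k)''(\xi)\,d\xi.$$

Both kernels have mean zero. So both integrals are bounded in absolute value by a constant times $M(r/2)-M(r)$. By (3.2) and $M(r/2)\le M(sr)$, this difference is at most $\min\{1,\gamma(s,r)/m\}$. $\square$

**Lemma 3.2.** *Let $V:\,]0,\infty[\,\to\mathbb R^d$ be bounded and of class $C^2$, and let $A>0$. Assume that, for all $s\in\,]0,1/2]$ and $r>0$,*

$$\|V(a)-V(b)\|\le A\gamma(s,r)\quad\text{whenever }sr\le a\le b\le r,\tag{3.3}$$

$$r\|V'(r)\|+r^2\|V''(r)\|\le A\min\{1,\gamma(s,r)\}.\tag{3.4}$$

*Then $g(z):=\langle V(\|z\|),z\rangle$, with $g(0):=0$, is Lipschitz and has chord constant $14A$.*

*Proof.* For $\rho=\|z\|>0$ and a unit vector $e$, differentiation gives

$$\|\nabla g(z)-V(\rho)\|\le\rho\|V'(\rho)\|,\qquad|D^2g(z)(e,e)|\le3\|V'(\rho)\|+\rho\|V''(\rho)\|.\tag{3.5}$$

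In particular, $g$ is Lipschitz. Fix $s$, $x$ and $y=x+re$. We may assume that $\Gamma:=A\gamma(s,r)$ is finite. Put $\chi(t):=g(x+te)$ and $\rho(t):=\|x+te\|$ on $[0,r]$.

Suppose first that $\rho(\cdot)\ge r$. Then $|\chi''|\le3A\gamma(s,\rho)/\rho\le3\Gamma/r$, so any two means of $\chi'$ differ by at most $3\Gamma$.

Otherwise $\rho(\cdot)\le2r$. Since $\gamma(s,2r)\le2\gamma(s,r)$, we have for $0<\rho\le2r$

$$\rho\|V'(\rho)\|\le2\Gamma,\qquad\|V(\rho)-V(r)\|\le\Gamma\big(2+\log_2^+(sr/\rho)\big).$$

For $\rho\ge sr$, the second estimate is (3.3) applied on $[sr,r]$ or on $[2sr,2r]$. For $\rho<sr$, split $[\rho,sr]$ into at most $1+\log_2(sr/\rho)$ intervals whose endpoints have ratio at most $2$. By (3.3), each of them contributes at most $\Gamma$, and so does $[sr,r]$. Consequently,

$$|\chi'(t)-\langle V(r),e\rangle|\le\Gamma\big(4+\log_2^+(sr/\rho(t))\big)\quad\text{a.e.}$$

There is $t_0\in\mathbb R$ with $\rho(t)\ge|t-t_0|$ for all $t$, and $\int_{\mathbb R}\log_2^+(sr/|t|)\,dt=2sr/\ln2\le3sr$. Hence the means of $\chi'$ over $[0,sr]$ and $[0,r]$ both lie within $7\Gamma$ of $\langle V(r),e\rangle$. $\square$

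We can now carry out the main construction. Put

$$\Sigma:=\{(t,x)\in I\times\mathbb R^d:\|x\|=2-t\}.$$

**Theorem 3.3.** *Let $\iota(\gamma)>0$, $d\ge2$, $\eta\in\,]0,1[$ and $\varepsilon:=\eta/(224c_0)$. For every Baire one mapping $F:\Sigma\to\varepsilon\mathbb B$, there is a $(\gamma,\eta)$-admissible multimapping $C$ such that:*

(a) *$x\in C(t,x)$ if and only if $\|x\|\le2-t$, and $x$ is interior to $C(t,x)$ when $\|x\|<2-t$;*

(b) *for every $(t,x)\in\Sigma$,*
$$N\big(C(t,x);x\big)=\mathbb R_+\Big(\frac x{\|x\|}+F(t,x)\Big).$$

*If $F$ is the limit of a sequence of Lipschitz mappings which is eventually constant at each point of $\Sigma$, then the values of $C$ can be taken to be $C^\infty$ balls.*

*Proof.* **Step 1. Choice of the scales.**

Continuous mappings on the compact set $\Sigma$ are uniform limits of Lipschitz ones, so $F$ is a pointwise limit of Lipschitz mappings. Extend these to Lipschitz mappings on $I\times\mathbb R^d$, project them onto $\varepsilon\mathbb B$, and multiply the $n$th one by $(1-n\,d_\Sigma)^+$. We obtain Lipschitz mappings $F_n:I\times\mathbb R^d\to\varepsilon\mathbb B$ which converge to $F$ on $\Sigma$ and eventually vanish at each point outside $\Sigma$. Put $F_0:=0$, and let $\ell_n$ be a Lipschitz constant of $F_n-F_{n-1}$ for the norm $|t|+\|x\|$.

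Choose successively numbers $b_n\in\,]0,1]$ and functions $\theta_n$, given by Lemma 3.1 with $b=b_n$, such that

$$b_n\ell_n\le2^{-n}\varepsilon,\qquad b_{n+1}\le b_n/2,\qquad\theta_n=1\ \text{ on }[0,b_{n+1}].\tag{3.6}$$

**Step 2. Interpolation of $(F_n)$ across the scales.**

Fix $(t,x)$, and write $F_n$ for $F_n(t,x)$. Define

$$V(r)=V_{t,x}(r):=\sum_{n\ge1}\theta_n(r)(F_n-F_{n-1})\quad\text{for all }r>0.$$

The sum is locally finite and vanishes for $r\ge b_1$. On $[b_{n+1},b_n]$, it equals $F_{n-1}+\theta_n(r)(F_n-F_{n-1})$. Hence $\|V\|\le\varepsilon$, and (3.4) holds with $A=2c_0\varepsilon$.

Let $sr\le a\le b\le r$. If $[a,b]$ contains some $[b_{n+1},b_n]$, then $1=\theta_n(sr)-\theta_n(r)\le c_0\gamma(s,r)$, so that

$$\|V(a)-V(b)\|\le2\varepsilon\le2c_0\varepsilon\gamma(s,r).$$

Otherwise, at most two of the $\theta_n$ are nonconstant on $[a,b]$, and (3.1) gives $\|V(a)-V(b)\|\le4c_0\varepsilon\gamma(s,r)$. Thus Lemma 3.2 applies with $A=4c_0\varepsilon$, and the function

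$$g_{t,x}(z):=\big\langle V_{t,x}(\|z-x\|),z-x\big\rangle,\qquad g_{t,x}(x):=0,$$

has chord constant $56c_0\varepsilon\le1/4$.

**Step 3. Regularity of $g_{t,x}$.**

We have $|g_{t,x}|\le\varepsilon$ and, by (3.5), $\|\nabla g_{t,x}\|\le3c_0\varepsilon$ off $x$. As $r\downarrow0$, the vector $V(r)$ tends to $\lim_nF_n$. Also $rV'(r)\to0$, since $r\|V'(r)\|\le c_0\|F_n-F_{n-1}\|$ on $[b_{n+1},b_n]$. By (3.5), the function $g_{t,x}$ is therefore of class $C^1$ on $\mathbb R^d$, with

$$\nabla g_{t,x}(x)=\lim_nF_n(t,x).\tag{3.7}$$

If $(F_n(t,x))_n$ is eventually constant, then $V$ is constant near $0$ and $g_{t,x}$ is of class $C^\infty$.

To compare $g_{t,x}$ with $g_{t',x'}$, first move the center and then change the coefficients. Since $r\theta_n(r)\le b_n$, we get from (3.6)

$$\begin{aligned}\sup|g_{t,x}-g_{t',x'}|&\le3c_0\varepsilon\|x-x'\|+\sum_nb_n\ell_n\big(|t-t'|+\|x-x'\|\big)\\&\le\varepsilon|t-t'|+4c_0\varepsilon\|x-x'\|.\end{aligned}$$

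**Step 4. Definition of the moving set.**

Take $p=\|\cdot\|$ in Lemma 2.5 and put $C(t,x):=S(2-t,g_{t,x})$. Since $4+4\varepsilon\le5$ and $24c_0\varepsilon\le\eta$, that lemma shows that $C$ is $(\gamma,\eta)$-admissible. Assertion (a) follows from $g_{t,x}(x)=0$, and (b) follows from (3.7). $\square$

**Remark 3.4.** The Baire one class cannot be enlarged. Let $C$ be continuous for the Hausdorff–Pompeiu distance, with $C^1$ balls as values. If $x$ lies on the boundary of $C(t,x)$, the unit normal $\nu(t,x)$ at $x$ satisfies, for every vector $e$,

$$\langle\nu(t,x),e\rangle=\lim_n n\big(d_{C(t,x)}(x+e/n)-d_{C(t,x)}(x-e/n)\big).$$

Each term of this sequence is continuous in $(t,x)$.

## 4. A first order sweeping process with only constant solutions

A Baire one function has a dense set of continuity points. Nevertheless, the associated differential equation may have no solution at all.

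**Lemma 4.1.** *For every $\varepsilon>0$, there is a Baire one function $\phi:I\times(\mathbb R/2\pi\mathbb Z)\to[-\varepsilon/2,\varepsilon/2]$ such that no absolutely continuous function satisfies $\dot\vartheta(t)=\phi(t,\vartheta(t))$ almost everywhere on a nondegenerate interval.*

*Proof.* Let $\sigma$ be the $2\pi$-periodic function equal to $1$ on $[0,\pi[$ and to $-1$ on $[\pi,2\pi[$. Let $T(w)$ be the distance from $w$ to $\pi+2\pi\mathbb Z$, so that $T'=-\sigma$ off $\pi\mathbb Z$.

Suppose that $w$ is absolutely continuous on $[a,b]$, with $a<b$, and that $\sigma(w)\dot w\ge c>0$ a.e. The set $\{w\in\pi\mathbb Z\}$ is negligible, since $\dot w=0$ a.e. on it. Hence $(T\circ w)'\le-c$ a.e. As $0\le T\le\pi$, we get $0<T\circ w<\pi$ on $]a,b[$, and therefore

$$b-a\le\pi/c,\qquad\sigma\circ w\text{ is constant on }]a,b[,\qquad w(a)\notin\pi+2\pi\mathbb Z.\tag{4.1}$$

Define $\phi_0:=0$ and

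$$\phi_k(t,\vartheta):=\phi_{k-1}(t,\vartheta)+\varepsilon3^{-k}\,\sigma\Big(9^k\big(\vartheta-t\,\phi_{k-1}(t,\vartheta)\big)\Big).$$

By induction, $\phi_k$ is $2\pi$-periodic in $\vartheta$, takes finitely many values, and has $F_\sigma$ level sets. So it is Baire one. The same is true of the uniform limit $\phi$, which satisfies $|\phi-\phi_k|\le\varepsilon3^{-k}/2$.

Assume that $\vartheta(\cdot)$ solves the equation on $[a,b]$, with $a<b$. Suppose that $\phi_{k-1}(t,\vartheta(t))$ has a constant value $m$ on $]a,b[$, as is the case for $k=1$. Then $w(t):=9^k(\vartheta(t)-mt)$ satisfies

$$\sigma(w)\dot w\ge9^k\big(\varepsilon3^{-k}-\varepsilon3^{-k}/2\big)=\varepsilon3^k/2\quad\text{a.e.}$$

By (4.1), the function $\phi_k(t,\vartheta(t))$ is also constant on $]a,b[$, and $b-a\le2\pi3^{-k}/\varepsilon$. By induction this holds for every $k$, which is impossible. $\square$

**Theorem 4.2.** *Let $\iota(\gamma)>0$ and $\eta\in\,]0,1[$.*

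(a) *There is a $(\gamma,\eta)$-admissible $C:I\times\mathbb R^2\rightrightarrows\mathbb R^2$, with $\{x:x\in C(t,x)\}=(2-t)\mathbb B$, such that every solution of the inclusions in $(\mathcal P)$ on any subinterval of $I$ is constant. In particular, $(\mathcal P)$ has no solution on $I$ if $1<\|x_0\|\le2$, and no local solution if $\|x_0\|=2$.*

(b) *There are a $(\gamma,\eta)$-admissible $C:I\times\mathbb R^2\rightrightarrows\mathbb R^2$ whose values are $C^\infty$ balls, and a point $x_0\in C(0,x_0)$, for which $(\mathcal P)$ has no local solution.*

*Proof.* (a) Take $\varepsilon$ from Theorem 3.3 and $\phi$ from Lemma 4.1. For $x=(2-t)(\cos\vartheta,\sin\vartheta)$, put

$$F(t,x):=-\phi(t,\vartheta)\,x^\perp,\qquad x^\perp:=(-x_2,x_1).$$

This mapping is Baire one with $\|F\|\le\varepsilon$. Let $C$ be given by Theorem 3.3.

Let $x(\cdot)$ be a solution on $[a,b]$. Wherever the nonnegative function $2-t-\|x(t)\|$ is positive, $x(\cdot)$ is locally constant and that function decreases. Hence $x(\cdot)$ is constant until its graph first meets $\Sigma$, and the graph stays in $\Sigma$ afterwards. Suppose that the contact occurs at a time $t_0<b$. In polar coordinates, Theorem 3.3(b) gives for a.e. $t\in[t_0,b]$ some $\mu\ge0$ with

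$$-\frac x{\|x\|}+\dot\vartheta\,x^\perp=\dot x=-\mu\Big(\frac x{\|x\|}-\phi(t,\vartheta)\,x^\perp\Big).$$

Thus $\mu=1$ and $\dot\vartheta=\phi(t,\vartheta)$, contradicting Lemma 4.1.

(b) Use instead $\phi(t,\vartheta):=\frac\varepsilon2\sigma(\vartheta)$. Replacing $\sigma$ by its affine interpolation on each interval $[j\pi-1/n,j\pi]$, $j\in\mathbb Z$, gives Lipschitz approximations which are eventually constant at each point. So the values of $C$ can be taken to be $C^\infty$ balls. A local solution from $x_0=(-2,0)$ would satisfy $\sigma(\vartheta)\dot\vartheta=\varepsilon/2$ a.e. and $\vartheta(0)=\pi$, contrary to (4.1). $\square$

**Remark 4.3.** An admissible $C$ satisfying (a) and (b) of Theorem 3.3 cannot have only constant solutions if its values are $C^{1,1}$ balls. Indeed, such balls are prox-regular. The set of $(t,x)\in\Sigma$ for which $C(t,x)$ is $\frac1n$-prox-regular is closed ([11, Theorem 4.13]). By Baire's theorem, one of these sets has nonempty interior in $\Sigma$. The unit normal is continuous there, because the prox-regularity inequality passes to the limit. Peano's theorem then gives a solution whose graph lies in $\Sigma$.

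## 5. The second order sweeping process and the converse theorem

In $(\mathcal Q)$, the set depends on the position but constrains the velocity. The tilt therefore cannot follow the constrained point as it did in Section 3. Instead, we place tilts at fixed velocities and let the position switch them on.

From now on, $p$ is a norm on $\mathbb R^2$ as in Lemma 2.5 such that $p(z)=|z_2|$ whenever $|z_1|\le|z_2|/2$. Its unit ball is obtained by smoothly rounding the corners of $[-1,1]^2$.

**Proposition 5.1.** *Let $\iota(\gamma)>0$ and $\eta\in\,]0,1[$. There is a $(\gamma,\eta)$-admissible $C:I\times\mathbb R^2\rightrightarrows\mathbb R^2$, whose values are $C^\infty$ balls, such that $(\mathcal Q)$ has no local solution from $u_0=0$ and $v_0=(0,2)\in C(0,u_0)$.*

*Proof.* Put $\varepsilon:=\eta/(224c_0)$ and $a_k:=4^{-4^k}$ for $k\ge1$. The intervals $[a_k^3/2,2a_k]$ are pairwise disjoint. Choose $\beta_k:\mathbb R\to[0,1]$, with Lipschitz constant $\ell_k$, equal to $1$ on $[a_k^3,a_k]$ and to $0$ outside $[a_k^3/2,2a_k]$. Take $\theta_k$ from Lemma 3.1 with $b=b_k\le1$ and $b_k\ell_k\le2^{-k}$. The function $\psi_k(w):=w\,\theta_k(|w|)$ satisfies

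$$|\psi_k|\le b_k,\qquad-c_0\le\psi_k'\le1,\qquad\psi_k'=1\text{ near }0.$$

By Lemma 3.2 with $d=1$, it has chord constant $14c_0$. Define

$$g_u(z):=\varepsilon\Big(-z_1+\sum_k\beta_k(u_1)\psi_k(z_1-a_k)\Big),\qquad C(t,u):=S(2-t,g_u).$$

For each $u$, the sum has at most one nonzero term. So $g_u$ is of class $C^\infty$. It has chord constant $14c_0\varepsilon$, since $r\gamma(s,r)$ is nondecreasing in $r$. Moreover,

$$\sup|g_u-g_{u'}|\le\varepsilon|u_1-u_1'|,\qquad f(u,z):=-\partial_1g_u(z)\in[0,2c_0\varepsilon].$$

By Lemma 2.5, $C$ is $(\gamma,\eta)$-admissible, and $v_0$ lies on the boundary of $C(0,0)$.

Suppose that $u$ is a solution on $[0,\tau]$, and write $v=\dot u=(v_1,v_2)$. Reducing $\tau$, we may assume $\tau<1$ and $|v_1|<v_2/2$. Then

$$\Delta(t):=2-t-v_2(t)-g_{u(t)}(v(t))\ge0,\qquad\dot v=\mu\,\big(f(u,v),-1\big)\quad\text{a.e.},$$

where $\mu\ge0$, and $\mu=0$ a.e. on $\{\Delta>0\}$. In particular, $v_1$ is nondecreasing, $v_2\le2$ and $0\le v_1\le1$. It follows that

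$$\Big|\frac d{dt}g_{u(t)}(v(t))\Big|\le\varepsilon+(2c_0\varepsilon)^2\mu\le\frac{1+\mu}4\quad\text{a.e.}$$

Since $\dot\Delta=0$ a.e. on $\{\Delta=0\}$, we have $\mu\le1+(1+\mu)/4$ a.e. on that set. Hence $\mu\le2$ and $0\le\dot v_1\le1$ a.e. on $[0,\tau]$.

If $v_1\equiv0$, then $u_1\equiv0$ and $f(u,v)\equiv\varepsilon$. This forces $\mu=0$ a.e., so $v\equiv v_0$ and $\Delta(t)=-t$, which is impossible.

Therefore $v_1(\tau)>a_k$ for some $k$. Let $t_k\in\,]0,\tau[$ be the first time at which $v_1=a_k$. As $v_1$ is nondecreasing and $1$-Lipschitz,

$$a_k^3<a_k^2/2\le u_1(t_k)\le a_kt_k<a_k.$$

For $t$ near $t_k$, we thus have $\beta_k(u_1(t))=1$ and $\psi_k'(v_1(t)-a_k)=1$, so that $f(u(t),v(t))=0$. Then $v_1$ is constant near $t_k$, contradicting the definition of $t_k$. $\square$

We now obtain the converse of Theorem 2.1.

**Theorem 5.2.** *Let $\gamma$ be a gauge and $\eta\in\,]0,1[$. The following assertions are equivalent.*

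(a) *$\iota(\gamma)=0$.*

(b) *In every Hilbert space, the $\gamma$-convex sets form an equi-uniformly subsmooth family.*

(c) *In every Hilbert space, Theorem 2.1 remains true with "$\gamma$-convex" in place of "equi-uniformly subsmooth".*

(d) *For every planar $(\gamma,\eta)$-admissible $C$ whose values are $C^\infty$ balls, $(\mathcal P)$ has a local solution whenever $x_0\in C(0,x_0)$.*

(e) *For every such $C$, $(\mathcal Q)$ has a local solution whenever $v_0\in C(0,u_0)$.*

*Proof.* Proposition 2.3 gives (a)$\Rightarrow$(b), and Theorem 2.1 gives (b)$\Rightarrow$(c). Clearly (c) implies (d) and (e). By Theorem 4.2(b) and Proposition 5.1 respectively, each of (d) and (e) implies (a). $\square$

By (b), a gauge with $\iota(\gamma)=0$ may also be used in the perturbed mixed problem of [1, Theorem 4.1]. By Proposition 2.3(b), these gauges cover all equi-uniformly subsmooth families of compact sets. In this sense, the hypothesis of [1] is the weakest chord condition which ensures existence. Example 2.4(a) gives the following special case.

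**Corollary 5.3.** *Let $\omega:\,]0,\infty[\,\to\,]0,\infty[$ be concave and nondecreasing. For either of the problems $(\mathcal P)$ and $(\mathcal Q)$, the midpoint condition (1.4) can replace equi-uniform subsmoothness in Theorem 2.1 if and only if*

$$\int_0^1\frac{\omega(r)}r\,dr<\infty.$$

For instance, a midpoint defect of order $r/|\ln r|^{\alpha}$ ensures existence for $\alpha>1$, while for $\alpha=1$ it allows the example of Theorem 4.2(a).

## 6. The implicit catching-up algorithm

The step (1.2) is given up in [1] because nearest points in a subsmooth set need not vary continuously. We show that this step can indeed have no solution, as soon as the chord condition does not force prox-regularity. The fixed point argument in (a) is the known one (see [9, 20]).

**Theorem 6.1.** *Let $\gamma$ be a gauge, and put $\omega_*(r):=\inf_s\gamma(s,r)$.*

(a) *If $\omega_*(r)/r$ is bounded, then all $\gamma$-convex sets are $\varrho$-prox-regular for a common $\varrho>0$. Moreover, let $C$ have $\gamma$-convex values and relatively compact range, and satisfy (1.1) with $L<1$. Then the inclusion $y\in\operatorname{Proj}_{C(t+h,y)}(x)$ has a solution whenever $0\le t<t+h\le1$, $x\in C(t,x)$ and $Kh<(1-L)\varrho$.*

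(b) *Otherwise, for every $\eta\in\,]0,1[$, there are a planar $(\gamma,\eta)$-admissible $C$ with equi-uniformly subsmooth values and a point $x_0\in C(0,x_0)$ such that $y\in\operatorname{Proj}_{C(h,y)}(x_0)$ has no solution for any $h\in\,]0,1]$.*

*Proof.* (a) Choose $c>0$ with $\omega_*(r)<cr$ for all $r$. Starting from $r_0=b$, choose $s_i$ with $\gamma(s_i,r_i)<cr_i$, and put $r_{i+1}:=s_ir_i\le r_i/2$. The intervals $[r_{i+1},r_i]$ show that $W_0(b)\le2cb$. By (2.1), we may take $\varrho=1/(16c)$.

Let $B$ be the closed ball with center $x$ and radius $Kh/(1-L)$. For $y\in B$, inequality (1.1) gives $d_{C(t+h,y)}(x)\le Kh/(1-L)<\varrho$. Hence $y\mapsto\operatorname{Proj}_{C(t+h,y)}(x)$ is a single-valued mapping of $B$ into itself. It has closed graph and relatively compact range, so it is continuous. Schauder's theorem gives a fixed point.

(b) Put $\omega(r):=\min\{\omega_*(r),\sqrt r,1\}$. This function is quasi-concave, hence subadditive. It satisfies $\omega(0+)=0$, and $\omega(r)/r\to\infty$ as $r\downarrow0$. Define

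$$\Omega(w):=\frac\eta8\int_0^{|w|}\omega(r)\,dr,\qquad g(z):=-\Omega(z_1),\qquad S:=S(2,g).$$

Then $\|\nabla g\|\le\eta/8$. Also, $\nabla g$ has modulus of continuity $\eta\omega/4$, so $g$ has chord constant $1/4$. By Lemma 2.5,

$$C(t,x):=S+(\eta\tanh x_1,-t)$$

is $(\gamma,\eta)$-admissible. Its values are translates of one uniformly subsmooth set, so they are equi-uniformly subsmooth.

Take $x_0=(0,2)$, and suppose that $y\in\operatorname{Proj}_{C(h,y)}(x_0)$. Then $q:=(y_1-\eta\tanh y_1,\,y_2+h)$ is a nearest point in $S$ to $z:=(-\eta\tanh y_1,\,2+h)$. Since $S$ is symmetric about the vertical axis, we must have $q_1z_1\ge0$. This forces $y_1=0$. Hence $z=(0,2+h)$, $q=(0,2)$ and $d_S(z)=h$.

However, for small $w>0$ the point $(w,2+\Omega(w))$ belongs to $S$, and its squared distance to $z$ is

$$h^2+w^2-\Omega(w)\big(2h-\Omega(w)\big).$$

As $w\downarrow0$, we have $\Omega(w)\to0$ and $\Omega(w)/w^2\to\infty$. So this quantity is smaller than $h^2$ for small $w$, a contradiction. $\square$
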